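\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Consistency for Fractionally Integrated Processes:\\ Gaussian Rates under Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much must be assumed about the distribution of a time series in order to learn its order of fractional integration $d$. Suppose that the $d$th fractional difference of the series is strictly stationary and absolutely regular, is not over-differenced, and has a finite moment of some positive order. It may be nonlinear, have no mean, obey no limit theorem, or itself have hyperbolically decaying autocorrelations. We construct one generalised posterior distribution, based on tests, that is consistent for $d$ for every such series. If the mixing coefficients are $O(k^{-a})$, it contracts at rate $n^{-a/(2a+1)+\eta}$ for every $\eta>0$, without knowledge of $a$. This exponent cannot be improved even for Gaussian series.

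We also prove that a non-integer fractional difference of a nonconstant integrable strongly mixing sequence is never strongly mixing. In contrast, when $d$ is defined by the pole of the spectral density, no procedure is consistent under second-order assumptions alone.
\end{abstract}

\noindent{\it Keywords:} non-Gaussian long memory processes, fractional integration, absolute regularity, generalised posterior, adaptive rates

\section{Introduction}
\label{sec:intro}

Long memory has been reported in river flows, climate records and financial series (Beran, 1994). Such data are seldom Gaussian. They show heavy tails, clustered volatility and changes of regime, and changes of regime can by themselves imitate long memory (Diebold and Inoue, 2001). It is therefore important to know which assumptions are needed before the memory of a series can be learned.

The memory parameter has two standard definitions. The first uses the spectral density:
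\begin{equation}
f(\lambda)\sim c\,\lambda^{-2d}\qquad\text{as }\lambda\to0^+.
\label{eq:spec}
\end{equation}
The second requires $u_t=(1-B)^dx_t$ to have short memory, where $B$ is the backward shift; see Hualde and Nielsen (2022) for a review. The two agree when $u$ has a spectral density that is continuous and positive at the origin.

The usual distribution-free notion of short memory is mixing. For a strictly stationary sequence $u$, put $\F_t=\sigma(u_s:s\le t)$ and
$$
b_t(k)=\sup_{A\in\sigma(u_s:\,s\ge t+k)}|P(A\mid\F_t)-P(A)|,\qquad \beta(k)=\E\,b_0(k).
$$
The sequence is absolutely regular if $\beta(k)\to0$. It is strongly mixing if $\alpha(k)\to0$, where $\alpha(k)\le\beta(k)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\F_0$ and $A'\in\sigma(u_s:s\ge k)$. Every stationary aperiodic Harris recurrent Markov chain, and every function of one, is absolutely regular (Bradley, 2005).

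Most semiparametric theory starts from \eqref{eq:spec}. The regression of Geweke and Porter-Hudak (1983) was justified by Robinson (1995a) for Gaussian series, and by Velasco (2000) and Fa\"y (2010) for linear ones. Robinson (1995b) treats the local Whittle estimator for linear series. For Gaussian series whose short memory factor has smoothness $s$ at the origin, the minimax rate is $n^{-s/(2s+1)}$ (Giraitis, Robinson and Samarov, 1997).

Bayesian treatments include Liseo, Marinucci and Petrella (2001), Holan, McElroy and Chakraborty (2009) and Rousseau, Chopin and Liseo (2012), which rest on Gaussian likelihoods or approximations to them. Tang et al.\ (2023) prove posterior consistency without Gaussianity for Lipschitz spectral densities. Grazian (2024) aims at a posterior for $d\in(-1,1/2)$ whose consistency requires no assumption on the distribution of the series. That aim is our starting point.

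Here we show that the aim can be reached for the second definition of $d$ and not for the first. Under mixing, a normalisation and an arbitrarily weak moment condition, the order of fractional integration can be learned in any given bounded range. The best exponent in the rate is the same as for Gaussian series, and one procedure attains it for all mixing exponents and all tail behaviours. To our knowledge, even the identifiability of $d$ was not known in this generality.

Section \ref{sec:related} reviews the closest earlier work. Section \ref{sec:meth} describes the procedure and states the results. Section \ref{sec:ex} gives examples, and Section \ref{sec:conc} discusses limitations. All theorems are proved in the Supplementary Material.

\section{Methods to estimate the memory parameter without Gaussianity}
\label{sec:related}

Grazian (2024) regresses the pooled log-periodogram on the log-frequency and gives the errors a kernel stick-breaking mixture prior. The consistency theorem there treats the regression pairs as independent and identically distributed, with a linear conditional mean. The assumptions on the series are thus replaced by assumptions on its periodogram. Theorem \ref{th:spec} below shows that no condition sufficient for consistency can be deduced from the spectral assumptions of Robinson (1995a) alone.

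Dalla, Giraitis and Hidalgo (2006) prove consistency of the local Whittle estimator for nonlinear series that satisfy \eqref{eq:spec} and a law of large numbers for the normalised periodogram. Shao and Wu (2007) treat fractional integrals of nonlinear sequences under moment conditions and summable physical dependence. Kokoszka and Taqqu (1996) allow infinite variance in a parametric linear model. Berenguer-Rico and Gonzalo (2014) estimate the growth rate of partial sums, which reflects the tails of $u$ as well as $d$.

Mixing gives little control over any of these quantities. Even for bounded $u$, the condition $\beta(k)=O(k^{-a})$ allows autocovariances of order $k^{-a}$. The spectral density of $u$ can then have a pole of its own if $a\le1$, and only smoothness $a-1$ if $a>1$.

Several negative results are known. P\"otscher (2002) shows that estimation of $d$ is ill-posed in the uniform sense. M\"uller (2008) proves that orders zero and one cannot be consistently distinguished if order zero is defined by a functional central limit theorem; see also Davidson (2009). Our results show that the answer changes when order zero is defined by mixing.

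We borrow several tools. Estimation by pairwise tests is due to Le Cam (1973) and Birg\'e (2006), and Baraud (2024) builds posterior distributions from tests. Hong (1999) tests serial independence with empirical characteristic functions. Lemma \ref{le:det} is related to the factorisation method of Heinrich (1982), and its proof uses duplicate variables as in Ginibre (1970). The new part is the construction of tests that have power whatever the law of $u$.

\section{Methods}
\label{sec:meth}

Write $(1-z)^\delta=\sum_{j\ge0}\pi_j(\delta)z^j$, and set $\pi_j(\delta)=0$ for $j<0$. The truncated differences $\Delta_+^\delta x_t=\sum_{j=0}^{t-1}\pi_j(\delta)x_{t-j}$ satisfy $\Delta_+^\delta\Delta_+^{\delta'}=\Delta_+^{\delta+\delta'}$. We observe $x_1,\dots,x_n$ from the model
\begin{equation}
\Delta_+^{d_0}x_t=u_t+\tau_t,\qquad t\ge1,
\label{eq:model}
\end{equation}
where $d_0$ is interior to a known compact interval $\mathcal D$. The term $\tau_t$ collects the effect of the mean, of trends and of the unobserved past. Section \ref{sec:ex} shows that stationary fractional processes have this form. Throughout, $n$ is large, and intervals of time indices contain integers only.

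Let $A_n=\exp(\log^2n)$. A \emph{candidate} is a pair $\theta=(d,q)$ with $d\in\mathcal D\cap A_n^{-1}\mathbb Z$ and
$$
q(t)=\sum_{0\le k\le\log^2n}c_k(1-t/n)^k,\qquad c_k\in[-A_n,A_n]\cap A_n^{-1}\mathbb Z.
$$
There are $\exp\{O(\log^4n)\}$ candidates. The residuals of $\theta$ are $e^\theta_t=\Delta_+^dx_t-q(t)$.

We compare $\theta=(d,q)$ with $\theta'=(d',q')$ whenever $\eps=d'-d\ge n^{-1/2}\log^5n$. Let $N$ be the largest power of two not exceeding $n\min(\eps,1)^2/\log^9n$. Put
$$
m=\lfloor n/(15N)\rfloor,\qquad t_i=\lceil n/2\rceil+(7i-2)N,\qquad i=1,\dots,m,
$$
and let $\hE$ denote the average over $i$. Given weights $h_r$ supported in $[0,2N)$ and a gap $g\le N$, define $W_s=\sum_rh_r\pi_{r-s}(-\eps)$ and
\begin{align*}
Z_i&=\sum_rh_r\,e^\theta_{t_i+r},& R_i&=Z_i-\sum_{s>-g}W_s\,e^{\theta'}_{t_i+s},\\
V_i&=\sum_{-4N<s\le-N}W_s\,e^{\theta'}_{t_i+s},& V'_i&=\sum_{-3N<s\le-2N}W_s\,e^{\theta'}_{t_i+s}.
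\end{align*}
Since $\Delta_+^d=\Delta_+^{-\eps}\Delta_+^{d'}$, we have $Z_i=\sum_{s>-t_i}W_s\,\Delta_+^{d'}x_{t_i+s}-\sum_rh_rq(t_i+r)$. Hence, for $-5N\le s_0<0$,
\begin{equation}
Z_i-\sum_{s>s_0}W_s\,e^{\theta'}_{t_i+s}\quad\text{depends on the data only through }x_1,\dots,x_{t_i+s_0}.
\label{eq:causal}
\end{equation}
In particular $R_i,V_i,V_i'$ are known at time $t_i-g$. If $\theta$ is correct, they are nearly independent of $Z_i$. We measure the dependence by
$$
T=\sup_{|y_1|,|y_2|,|y_3|\le n}\Big|\hE e^{\ii(y_1Z+Y)}-\hE e^{\ii y_1Z}\,\hE e^{\ii Y}\Big|,\qquad Y=-y_1R+y_2V+y_3V'.
$$
We say that $\theta'$ \emph{beats} $\theta$ if $T$ exceeds a threshold, and that $\theta$ beats $\theta'$ otherwise. The weights, gap and threshold are chosen as follows.

\begin{itemize}
\item[(A)] If $\eps>3/4$, take $h_0=1/\min_{N<j\le2N}\pi_j(-\eps)$, $h_r=0$ for $r\ne0$, and $\kappa=1$. The gap is $g=\lceil\log n\rceil$ and the threshold is $\kappa^2/20$.
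\item[(B)] If $1/\log\log n<\eps\le3/4$, let $K(t,j)=j\,\pi_j(-\eps)\,\pi_t(\eps-1)/(t+j)$, which is positive. Let $\kappa$ and $\phi$ be the Perron--Frobenius eigenvalue and eigenvector in
$$
\sum_{N\le t<2N}\phi_tK(t,3N-s)=\kappa\,\phi_s\quad(N\le s<2N),\qquad\min_s\phi_s=1.
$$
Take $h_r=\sum_t\phi_t\pi_{t-r}(\eps)$ for $r\ge0$. The gap is $g=\lceil\log n\rceil$ and the threshold is $\kappa^2/20$.
\item[(C)] If $\eps\le1/\log\log n$, take $h_r=N^{-\eps}h^\circ(r/N)$, where $h^\circ\ge0$ is a fixed nonzero smooth function with compact support in $(0,1)$. The gap is $g=N$ and the threshold is $\eps/\log n$.
\end{itemize}

When $\theta'$ is correct, $Z_i$ is a sum of a term from the future of $u$, which acts as noise, and a term from its past, which is the signal. Without moments or limit theorems, differently weighted sums of $u$ need not have comparable sizes. The eigenvector in (B) makes part of the signal an exact copy in law of the noise, multiplied by $\kappa$. In (C) the signal is very small, and rare large values of $u$ near the gap could conceal it. The variables $V_i$ and $V_i'$ allow their effect to be cancelled.

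Let $\langle d\rangle$ be a point of $\mathcal D\cap A_n^{-1}\mathbb Z$ nearest to $d$, and define the loss
$$
\ell_n(d)=\min_q\ \max\big\{|d'-\langle d\rangle|:\ (d',q')\text{ beats }(\langle d\rangle,q)\big\},\qquad\max\emptyset=0.
$$
Given a prior $\Pi_d$ on $\mathcal D$, the generalised posterior is
$$
\Pi(A\mid x_1,\dots,x_n)\propto\int_Ae^{-n\ell_n}\,d\Pi_d .
$$
Nothing in this construction depends on the law of $u$.

\subsection{Consistency properties}

\textbf{Assumptions:}
\begin{enumerate}
\item The sequence $u$ is strictly stationary and absolutely regular, and $\E|u_0|^p<\infty$ for some $p\in(0,1]$.
\item There are no constants $c_k$ for which $(u_1+\dots+u_k-c_k)_{k\ge1}$ is tight.
\item Each $\tau_t$ is $\F_0$-measurable. Almost surely there are $C<\infty$ and a function $\tau(z)$, analytic on $\operatorname{Re}z>C$ with $|\tau(z)|\le|z|^C$, such that $\tau_t=\tau(t)$ for $t>C$.
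\item The prior has a density that is continuous and positive at $d_0$.
\end{enumerate}

Assumption 2 excludes over-differencing. Some such normalisation is necessary, because $(1-B)u$ is mixing whenever $u$ is.

\begin{theorem}
\label{th:main}
Under Assumptions 1--4, the following limits hold in probability.
\begin{enumerate}
\item[(i)] For every $\eta>0$, $\Pi(|d-d_0|>\eta\mid x_1,\dots,x_n)\to0$.
\item[(ii)] If $\beta(k)=O(k^{-a})$ for some $a>0$, then for every $\eta>0$,
$$
\Pi\big(|d-d_0|>n^{-a/(2a+1)+\eta}\mid x_1,\dots,x_n\big)\to0.
$$
\item[(iii)] If $\beta(k)$ decays geometrically, then $\Pi(|d-d_0|>n^{-1/2}\log^7n\mid x_1,\dots,x_n)\to0$.
\end{enumerate}
Any minimiser of $\ell_n$ converges to $d_0$ at the same rates.
\end{theorem}

These rates hold for each fixed process. The next result is a lower bound of the same kind. It shows that knowing the series to be Gaussian would not improve the exponent.

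\begin{theorem}
\label{th:lower}
For every $a>0$ there is $c>0$ with the following property. For every sequence of estimators $\hat d_n$ there is a stationary Gaussian series satisfying \eqref{eq:model} and Assumptions 1--3, with $d_0\in[0,1/16]$ and $\beta(k)=O(k^{-a})$, such that
$$
\limsup_{n\to\infty}P\big(|\hat d_n-d_0|\ge c\,n^{-a/(2a+1)}\big)\ge1/4.
$$
\end{theorem}

Identification of $d$ holds under the weaker condition of strong mixing.

\begin{theorem}
\label{th:ident}
Let $u$ be strictly stationary, strongly mixing and not almost surely constant.
\begin{enumerate}
\item[(i)] There are an integer $k\ge0$, a constant $c$, and a strictly stationary strongly mixing sequence $v$ satisfying Assumption 2, such that $u=c+(1-B)^kv$.
\item[(ii)] If $\E|u_0|<\infty$ and $\delta>0$ is not an integer, then $(1-B)^\delta u$ is not strongly mixing.
\end{enumerate}
\end{theorem}

For Gaussian sequences, part (ii) follows from the spectral characterisation of Helson and Sarason (1967). Bai and Taqqu (2016) give related non-mixing results for functions of Gaussian sequences. Theorem \ref{th:ident} needs no such structure.

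The last result explains why we work with \eqref{eq:model} and not with \eqref{eq:spec}.

\begin{theorem}
\label{th:spec}
Fix $d\in(0,1/2)$. Let $\varphi_n$ be tests such that $\E\varphi_n(x_1,\dots,x_n)\to0$ for every strictly stationary absolutely regular series whose spectral density is a positive trigonometric polynomial. Then $\liminf_n\E\varphi_n=0$ for some strictly stationary absolutely regular series with spectral density $|1-e^{\ii\lambda}|^{-2d}$.
\end{theorem}

All these spectral densities satisfy the conditions of Robinson (1995a) recalled by Grazian (2024). Thus no estimator or posterior is consistent for the exponent in \eqref{eq:spec} under those conditions alone.

\section{Examples}
\label{sec:ex}

\subsection{Stationary and nonstationary fractional processes}

The process $x=\Delta_+^{-d_0}u$ satisfies \eqref{eq:model} with $\tau=0$, for every real $d_0$. For a process with an infinite past, suppose that $(1-B)^kx_t=(1-B)^\delta u_t$, where $k\ge0$ is an integer, $\delta=k-d_0>0$ and $p(1+\delta)>1$. Suppose also that $x_{1-k},\dots,x_0$ are $\F_0$-measurable. With $k=p=1$, this covers the stationary process $\mu+(1-B)^{-d_0}u$ for $d_0\in(-1,1/2)$. Applying $\Delta_+^{-\delta}$ and using identity \eqref{eq:kernel} below gives \eqref{eq:model} with
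$$
\tau_t=\pi_{t-1}(-\delta-1)\sum_{j\ge1}\frac{j\,\pi_j(\delta)}{t-1+j}\,u_{1-j}+\sum_{l=1}^kc_l\,\pi_{t-l}(-\delta),
$$
where the $c_l$ are $\F_0$-measurable. Here $\sum_j|\pi_j(\delta)u_{1-j}|<\infty$ almost surely. The function $z\mapsto\pi_z(\delta')=\Gamma(z-\delta')/\{\Gamma(-\delta')\Gamma(z+1)\}$ is analytic and polynomially bounded in a right half-plane, for each $\delta'$. So Assumption 3 holds. A polynomial trend may be added to $x$, since $\Delta_+^{d_0}$ maps the degree $l$ polynomial $\pi_{t-1}(-l-1)$ to $\pi_{t-1}(d_0-l-1)$.

\subsection{Heavy tails, regime switching and unit roots}

Assumption 2 holds if the centred partial sums of $u$, divided by constants tending to infinity, have a nondegenerate limit. It also holds if $u$ has an independent summand that is nonconstant and i.i.d. If, in addition, $u$ is a function of a geometrically ergodic Markov chain, Theorem \ref{th:main}(iii) gives the parametric rate up to logarithms, however small $p$ is.

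A regime-switching series driven by a stationary irreducible aperiodic countable Markov chain, observed with independent i.i.d.\ noise, has $d_0=0$. This is so even when long regimes make its autocorrelations decay hyperbolically. The series constructed for Theorem \ref{th:spec} also has $d_0=0$. The posterior therefore separates it from the Gaussian ARFIMA$(0,d,0)$ series, although the two have identical autocovariances. If $0$ and $1$ are interior to $\mathcal D$, the posterior also discriminates consistently between these two orders.

\section{Conclusion}
\label{sec:conc}

Mixing identifies the order of fractional integration, and the mixing rate determines the exponent at which it can be learned. Gaussianity, linearity, a finite variance and a smooth spectral density are not needed. The exponent of the spectral pole cannot be learned in this generality.

The procedure establishes what is attainable and is not proposed as a practical algorithm. It involves $\exp\{O(\log^4n)\}$ tests, and its logarithmic factors are large. The results are pointwise in the law of $u$. The posterior is built from a loss, and we make no claim about the coverage of its credible sets. It remains open whether estimation is possible under strong mixing alone, and whether the factor $n^\eta$ can be replaced by a power of $\log n$.

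\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\subsection*{Preliminary lemmas}

Constants $C$ may depend on $\mathcal D$ and on the law of $u$, but not on $n$, $N$ or the candidates. For a finitely supported real vector $w$, put
$$
u(w)=\sum_sw_su_s,\qquad\chi(w)=\E e^{\ii u(w)},\qquad\psi(w)=1-|\chi(w)|^2 .
$$
Let
$$
\Omega(y)=\inf_{g\ge1}\big\{\alpha(g)+g\,\E\min(1,y|u_0|)\big\}.
$$
Under strong mixing, $\Omega(y)\to0$ as $y\to0$. Under Assumption 1 and $\beta(k)=O(k^{-a})$, we have $\Omega(y)\le Cy^{pa/(1+a)}$ for $y\le1$. Lemmas \ref{le:basic} and \ref{le:growth} use no moments.

\begin{lemma}
\label{le:basic}
Let $u$ be strictly stationary.
\begin{enumerate}
\item[(a)] The function $\sqrt\psi$ is subadditive, and $\psi(yw)\le14\max(1,y^2)\int_0^1\psi(y'w)\,dy'$ for real $y$.
\item[(b)] If disjoint intervals $J_1,\dots,J_L$ cover the support of $w$, then
$$
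\Big|\chi(w)-\prod_{l=1}^L\chi(w\one_{J_l})\Big|\le CL\,\Omega(\|w\|_\infty).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S=u(w)-\tilde u(w)$, where $\tilde u$ is an independent copy of $u$. Then $\psi(w)=\E(1-\cos S)=\frac12\E|e^{\ii S}-1|^2$, so Minkowski's inequality gives subadditivity. The second claim follows from $1-\cos yS\le2\max(1,y^2)\min(1,S^2)$ and $1-(\sin S)/S\ge\min(1,S^2)/7$.

(b) Delete the first $g$ sites of each interval, or the whole interval if it is shorter. Each side changes by at most $2Lg\,\E\min(1,\|w\|_\infty|u_0|)$. The remaining blocks factorise up to $16L\alpha(g)$. Here we use that complex variables bounded by one and separated in time by $g$ have covariance at most $16\alpha(g)$ (Volkonskii and Rozanov, 1959).
\end{proof}

Let $\Lambda$ be the larger of $1$ and the length of $\mathcal D$. Let $\mathcal W_N$ be the set of vectors supported on $N$ consecutive sites, on which $1\le w_s\le e^\Lambda$ and $|\log(w_{s+1}/w_s)|\le\Lambda/N$. Put $y(w)=\min\{y>0:\psi(yw)=1/2\}$.

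\begin{lemma}
\label{le:growth}
Let $u$ be strictly stationary, strongly mixing and satisfy Assumption 2. Then $y(w)\le N^{-1/3}$ for all large $N$ and all $w\in\mathcal W_N$.
\end{lemma}

\begin{proof}
Suppose that the support of $w\in\mathcal W_N$ contains $M$ adjacent intervals $J_l$ with $\sup_{y\le y_0}\psi(yw\one_{J_l})\ge c$. Let $y_1\le y_0$ satisfy $Mc(y_1/y_0)^2\ge28$. By Lemma \ref{le:basic}(a), the average of $\sum_l\psi(yw\one_{J_l})$ over $y\in[0,y_1]$ is at least $2$. For some such $y$, Lemma \ref{le:basic}(b) gives $|\chi(yw)|\le e^{-1}+CM\Omega(e^\Lambda y_0)$. Hence $y(w)\le y_1$, provided that $y_0$ is small in terms of $M$. We use this twice. Write $\bar y_N$ for the supremum of $y(w)$ over $w\in\mathcal W_{N'}$ and $N'\ge N$.

By Assumption 2 and the symmetrisation inequality, the symmetrised partial sums are not tight. Their characteristic functions are therefore not equicontinuous at zero. So there is $c>0$ such that, for every $y_0>0$, some $l$ and some $y\in(0,y_0]$ satisfy $\psi(y\one_{[1,l]})>c$. For large $N$, every $w\in\mathcal W_N$ is uniformly close to a constant in $[1,e^\Lambda]$ on each interval of length $l$ in its support. Taking $M=\lceil28/c\rceil$ and $y_1=y_0$ shows that $\bar y_N\to0$.

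Now fix $M$ with $(56/M)^{1/2}\le M^{-2/5}$. The restriction of $w\in\mathcal W_{N'}$ to an interval of length $N\le N'$ in its support belongs to $\mathcal W_N$. Taking $c=1/2$ and $y_0=\bar y_N$ gives $\bar y_{MN}\le M^{-2/5}\bar y_N$ for large $N$. Thus $\bar y_N=O(N^{-2/5})$.
\end{proof}

\begin{lemma}
\label{le:weights}
The weights in (A), and those in (B) for any $\eps\in(0,3/4]$, have the following properties.
\begin{enumerate}
\item[(a)] $\min(\eps,1)/30\le\kappa\le1$, and $|W_s|\le C\kappa N^{1/4}$ for $-3N\le s\le0$.
\item[(b)] $W\one_{[-2N,-N)}=\kappa w$ with $w\in\mathcal W_N$, and $W\one_{[1,\infty)}$ is zero or a translate of $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (A), $W_{-j}=h_0\pi_j(-\eps)$. The claims follow from $\pi_{j+1}(-\eps)/\pi_j(-\eps)=1+(\eps-1)/(j+1)$ and $\pi_j(-\eps)\asymp(1+j)^{\eps-1}$, uniformly in $\eps\in[3/4,\Lambda]$.

For (B), we first show that for all real $\eps$, $t\ge0$ and $j\ge1$,
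\begin{equation}
\sum_{r=0}^t\pi_{t-r}(\eps)\,\pi_{r+j}(-\eps)=K(t,j).
\label{eq:kernel}
\end{equation}
This is clear for $t=0$. We have $(j+1)\pi_{j+1}(-\eps)=(j+\eps)\pi_j(-\eps)$, as well as $\pi_t(\eps-1)-\pi_{t-1}(\eps-1)=\pi_t(\eps)$ and $t\pi_t(\eps)=-\eps\pi_{t-1}(\eps-1)$. Together these give $K(t,j)-K(t-1,j+1)=\pi_t(\eps)\pi_j(-\eps)$, and \eqref{eq:kernel} follows by induction on $t$.

Consequently $W_{-j}=\sum_t\phi_tK(t,j)$ for $j\ge1$. Since $\pi(\eps)$ and $\pi(-\eps)$ are convolution inverses, $W\one_{[0,\infty)}=\phi$. The eigenvalue equation then says that $W\one_{[-2N,-N)}$ is a translate of $\kappa\phi$. Next,
$$
K(t,j)=\frac{\eps}{t+j}\prod_{l=1}^{j-1}\Big(1+\frac\eps l\Big)\prod_{l=1}^{t}\Big(1-\frac\eps l\Big),\qquad
1\ge\prod_{l=1}^N\Big(1-\frac{\eps^2}{l^2}\Big)\ge\frac{\sin\pi\eps}{\pi\eps}\ge0.3 .
$$
For $N\le t<2N$, this gives $K(t,j)\le\eps/N$ for all $j$, and $K(t,j)\ge\eps/(30N)$ for $N<j\le2N$. Hence $\eps/30\le\kappa\le\eps$. Also $|\log\{K(t,j+1)/K(t,j)\}|\le1/N$ for $j\ge N$. So $\phi\in\mathcal W_N$, $\phi\le e$, and $0\le W_{-j}\le e\eps$.
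\end{proof}

For range (C), put $I_1=(-4N,-3N]$, $I_2=(-3N,-2N]$, $I_3=(-2N,-N]$ and
$$
w=\eps^{-1}W\one_{I_1\cup I_2\cup I_3},\qquad W^+=W\one_{(-N,N]}.
$$

\begin{lemma}
\label{le:jets}
Suppose that Assumptions 1 and 2 hold and $\beta(k)=O(k^{-a})$. For each $c\in(0,1/16]$ there is $c'>0$ with the following property. For large $n$ and every $\eps$ in range (C), there is $v\in(0,N^{-1/3}]$ such that
\begin{enumerate}
\item[(a)] $\psi(yW^++y'w\one_J)\le c$ for all $y,y'\in[0,v]$ and all intervals $J$;
\item[(b)] $\psi(vw\one_{I_2})\ge c'$.
\end{enumerate}
Moreover $\|w\|_\infty\le C$.
\end{lemma}

\begin{proof}
In range (C), $\eps\to0$ and $N\to\infty$ uniformly. Let $\gamma=pa/(6+6a)$, and fix an integer $Q$ with $\gamma p(Q+1)>1$. Write $\partial$ for the forward difference. Let $\mathcal S$ be the set of vectors $f$ on $N$ consecutive sites with $|\partial^kf|\le N^{-k}$ for $0\le k\le Q+1$, wherever the difference involves only these sites. Let $y_N$ be the smallest $y>0$ with $\max_{f\in\mathcal S}\psi(yf)=c/50$. Since $\mathcal S$ contains the constant vector $1$, Lemma \ref{le:growth} gives $y_N\le N^{-1/3}$.

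\textbf{Step 1.} We have $\partial^kW_s=\sum_j\pi_j(-\eps)\,\partial^kh_{s+j}$. For $s>-4N$ only $j\le5N$ contribute, and $\sum_{j\le5N}\pi_j(-\eps)\le CN^\eps$. Hence $|\partial^kW_s|\le CN^{-k}$ for $k\le Q+1$. If also $s\le-N$, only $j\ge N-k$ contribute, and for these $\pi_j(-\eps)=\eps j^{-1}N^\eps\{1+O(\eps)\}$. A Riemann sum and integration by parts give
\begin{equation}
\eps^{-1}N^k\partial^kW_s=H^{(k)}(s/N)+O(\eps+1/N),\qquad H(z)=\int_0^1\frac{h^\circ(r)}{r-z}\,dr .
\label{eq:H}
\end{equation}
So, for some $C_1\ge1$, the two pieces of length $N$ of $W^+$ and the three pieces of $w$ all lie in $C_1\mathcal S$. By Lemma \ref{le:basic}(b), $\psi(yf\one_J)\le\psi(yf)+o(1)\le c/25$ for $f\in\mathcal S$, $y\le y_N$ and every interval $J$. Subadditivity of $\sqrt\psi$ now gives (a) for every $v\le y_N/C_1$.

\textbf{Step 2.} Let $L$ be the largest power of two not exceeding $N^\gamma$. Cut the sites of $f\in\mathcal S$ into $L$ blocks of length $N/L$. For a block starting at $s$, put $\mathbf j_s(f)=(N^k\partial^kf_s)_{0\le k\le Q}\in[-1,1]^{Q+1}$. By Newton's formula,
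$$
\Big|f_{s+r}-\sum_{k=0}^Q\binom rk\partial^kf_s\Big|\le\binom r{Q+1}N^{-Q-1}\le L^{-Q-1},\qquad0\le r<N/L.
$$
For $\mathbf j\in\mathbb R^{Q+1}$, let $\psi_0(\mathbf j)$ be the value of $\psi$ at the vector $r\mapsto\sum_kj_kN^{-k}\binom rk$ on $[0,N/L)$. Then, uniformly in $f\in\mathcal S$ and $y\le y_N$,
\begin{equation}
1-\psi(yf)=\prod_s\big\{1-\psi_0(y\,\mathbf j_s(f))\big\}+o(1),
\label{eq:prod}
\end{equation}
where $s$ runs over the block starts. Indeed, cutting costs $CL\Omega(y_N)\le CN^{-\gamma}$, and the remainders cost $CNL^{-p(Q+1)}\to0$. Apply \eqref{eq:prod} to an $f$ attaining the maximum that defines $y_N$. It yields $\mathbf j^*\in[-1,1]^{Q+1}$ with $\psi_0(y_N\mathbf j^*)\ge c/(100L)$.

\textbf{Step 3.} As $z\to-\infty$, $H^{(k)}(z)\sim k!\,|z|^{-k-1}\int h^\circ$. So $H,\dots,H^{(Q)}$ are linearly independent on $(-\infty,0)$, and by analyticity on $(-3,-2)$. Put $f^\circ=w\one_{I_2}/C_1\in\mathcal S$. By \eqref{eq:H} and continuity, there are disjoint open intervals $U_0,\dots,U_Q\subset(-3,-2)$ such that, for large $n$, the vectors $\mathbf j_{s_l}(f^\circ)$ form a basis with uniformly bounded inverse whenever $s_l/N\in U_l$. Expanding $\mathbf j^*$ in this basis and using Lemma \ref{le:basic}(a),
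$$
\frac c{100L}\le C\sum_{l=0}^Q\int_0^1\psi_0\big(y\,y_N\,\mathbf j_{s_l}(f^\circ)\big)\,dy .
$$
Each $U_l$ contains at least $L/C$ rescaled block starts. Summing over that many disjoint choices shows that $\sum_s\psi_0(y\,y_N\,\mathbf j_s(f^\circ))\ge c/C$ for some $y\in(0,1]$. By \eqref{eq:prod}, (b) holds with $v=y\,y_N/C_1$.
\end{proof}

The last lemma says that a long stretch of small weights passes on the influence of the past essentially only through a scalar factor.

\begin{lemma}
\label{le:det}
Let $u$ be strictly stationary, $M\le N$ even and $0<c\le1/16$. For each $t$ there is a random variable $D_t$ with
$$
\E D_t\le\nu_N:=2(4\sqrt c)^{M/2}+M2^{M+3}\beta(\lfloor N/M\rfloor)
$$
and the following property. Let $f$ be supported in $(t,t+N]$, with $\psi(f\one_J)\le c$ for all intervals $J$. Let $F,F'$ be functions of $(u_s)_{s>t+N}$ of modulus at most one, and put $X=e^{\ii u(f)}(F,F')\in\mathbb C^2$. Then, almost surely,
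$$
\big|\det\big(\E X,\ \E(X\mid\F_t)\big)\big|\le D_t .
$$
\end{lemma}

\begin{proof}
Put $g=\lfloor N/M\rfloor$. Cut $(t,t+N]$ into blocks $J_l=(r_{l-1},r_l]$, $1\le l\le M$, of length at least $g$. Let $\tilde u$ be an independent copy of $u$, and let $\mathcal G_l$ be generated by both sequences up to time $r_l$. Let $\bar b_l$ be the sum of $b_{r_l}(g)$ and its analogue for $\tilde u$.

Let $\zeta_l$ be $\exp\{\ii u(f\one_{J_l})+\ii\tilde u(f\one_{J_l})\}$, multiplied by the unimodular constant that makes $\E\zeta_l=|\chi(f\one_{J_l})|^2$. Then $\eta_l=\zeta_l-1$ satisfies $\E|\eta_l|^2\le2c$. Put $G=F(u)F'(\tilde u)-F'(u)F(\tilde u)$. The determinant has the same modulus as $\E(\zeta_1\cdots\zeta_MG\mid\F_t)$. We expand
$$
\zeta_1\cdots\zeta_M=\sum_{l=1}^M\eta_1\cdots\eta_{l-1}\,\zeta_{l+1}\cdots\zeta_M+\eta_1\cdots\eta_M .
$$
The variable $\zeta_{l+1}\cdots\zeta_MG$ changes sign when $u$ and $\tilde u$ are exchanged, so it has mean zero. It is bounded by $2$ and depends only on times after $r_l$. Its conditional mean given $\mathcal G_{l-1}$ therefore has modulus at most $4\bar b_{l-1}$. The $l$th term of the sum thus contributes at most $2^{l+1}\E(\bar b_{l-1}\mid\F_t)$.

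For the last term, $\E(|\eta_l|\mid\mathcal G_{l-2})\le2\sqrt c+2\bar b_{l-2}$. Hence
$$
\E(|\eta_1\cdots\eta_l|\mid\F_t)\le4\sqrt c\ \E(|\eta_1\cdots\eta_{l-2}|\mid\F_t)+2^l\,\E(\bar b_{l-2}\mid\F_t).
$$
Iterating shows that we may take $D_t=2(4\sqrt c)^{M/2}+2^{M+2}\sum_{l=0}^{M-1}\E(\bar b_l\mid\F_t)$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:main}}

For (i), let $\eps_n$ be any constant in $(0,3/4)$. For (ii), let $\eps_n=n^{-a'/(2a'+1)}\log^5n$, with any $a'\in(0,a)$. For (iii), let $\eps_n=n^{-1/2}\log^6n$. We find a candidate $\theta^*=(d^*,q^*)$ such that, with probability tending to one,
\begin{equation}
\theta^*\text{ beats every candidate }(d,q)\text{ with }|d-d^*|\ge\eps_n.
\label{eq:goal}
\end{equation}

\textbf{Step 1: a candidate close to the truth.} Let $d^*=\langle d_0\rangle$, and let $q^*$ minimise $\max_{n/2\le t\le n}|\tau_t-q(t)|$. Then $q^*$ is $\F_0$-measurable. By Assumption 3 and Cauchy's estimate on $|z|\le3/4$, the $k$th Taylor coefficient of $\tau(n(1-z))$ is at most $(2n)^C(4/3)^k$, with the random $C$ of that assumption. Truncating the series and rounding the real parts of its coefficients shows that the minimum is eventually at most $A_n^{-1/3}$, almost surely.

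With probability tending to one, $\max_{t\le n}(|u_t|+|\tau_t|)\le A_n^{1/2}$. Also $|\pi_j(\delta)|\le|\delta|$ for $j\ge1$ and $|\delta|\le1$. Since $\Delta_+^{d^*}x=\Delta_+^{d^*-d_0}(u+\tau)$, it follows that
$$
\max_{n/2\le t\le n}|e_t^{\theta^*}-u_t|\le A_n^{-1/4},
$$
and that all $Z_i,R_i,V_i,V_i'$ are bounded by $A_n^2$. We work on this event. Put
$$
\rho_N=(N\log^5n/n)^{1/2}\le\min(\eps,1)/\log^2n .
$$
All weights are polynomially bounded in $n$. Replacing $e^{\theta^*}$ by $u$ in an exponent therefore costs $o(\rho_N)$, and we do so without comment.

\textbf{Step 2: a law of large numbers.} Fix $s\in[-5N,0]$, and let $F_i$ be $\F_{t_i+2N}$-measurable with $|F_i|\le2$. Since $t_i+2N\le t_{i+1}+s$, the variables $F_i-\E(F_i\mid\F_{t_i+s})$ are martingale differences. As $m\rho_N^2\ge(\log^5n)/30$, Azuma's inequality gives
\begin{equation}
\big|\hE\{F_i-\E(F_i\mid\F_{t_i+s})\}\big|\le\rho_N
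\label{eq:azuma}
\end{equation}
outside an event of probability $4\exp(-C^{-1}\log^5n)$. We use \eqref{eq:azuma} for only $\exp\{O(\log^4n)\}$ sequences, so we may assume that it holds for all of them.

Write $u_i(f)=\sum_sf_su_{t_i+s}$. If $f$ is nonrandom and supported in $[s+g,2N]$, and $P_i$ is $\F_{t_i+s}$-measurable, then \eqref{eq:azuma} gives
\begin{equation}
\big|\hE e^{\ii\{u_i(f)+P_i\}}-\chi(f)\,\hE e^{\ii P_i}\big|\le\rho_N+2\,\hE\,b_{t_i+s}(g).
\label{eq:fact}
\end{equation}

\textbf{Step 3: the statistic when $\theta=\theta^*$.} Here $Z_i$ may be replaced by $u_i(h)$, and $Y_i$ is $\F_{t_i-g}$-measurable by \eqref{eq:causal}. Restricting $(y_1,y_2,y_3)$ to a grid of mesh $A_n^{-3}$ changes $T$ by $o(\rho_N)$. Apply \eqref{eq:fact} at each grid point, with $P_i=Y_i$ and with $P_i=0$. For every $\theta'$ compared with $\theta^*$ we obtain
\begin{equation}
T\le C\{\rho_N+\hE\,b_{t_i-g}(g)\}.
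\label{eq:null}
\end{equation}

\textbf{Step 4: ranges (A) and (B).} Let $\theta'=\theta^*$, and take $w$ from Lemma \ref{le:weights}. Put
$$
k=\lceil1/\kappa\rceil,\qquad y=\frac{y(w)}{k\kappa}\le y(w),\qquad\chi_0=\chi(yW\one_{[1,\infty)}).
$$
By Lemmas \ref{le:growth} and \ref{le:weights}, $|\chi_0|^2\ge1/2$ and $ky|W_s|\le CN^{-1/12}$ for $-3N\le s\le0$. By \eqref{eq:causal},
\begin{align*}
Z_i&=u_i(W\one_{[1,\infty)})+u_i(W\one_{(-g,0]})+R_i,\\
R_i&=u_i(W\one_{[-2N,-g]})+u_i(W\one_{(-2N-g,-2N)})+P_i,
\end{align*}
where $P_i$ is $\F_{t_i-2N-g}$-measurable. Let $J=(-2N-g,-2N)\cup(-g,0]$ and
$$
\xi_N=\rho_N+\hE\,b_{t_i-g}(g)+\hE\,b_{t_i-2N-g}(g)+N^{-p/12}\,\hE\sum_{s\in J}|u_{t_i+s}|^p+\Omega(CN^{-1/12}).
$$
Dropping the middle term of either decomposition costs $O(\xi_N)$ in the averages below. Applying \eqref{eq:fact}, and Lemma \ref{le:basic}(b) for the last inequality, gives
\begin{equation}
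\begin{gathered}
\hE e^{\ii y(Z-R)}=\chi_0+O(\xi_N),\qquad\hE e^{\ii yZ}=\chi_0\,\hE e^{\ii yR}+O(\xi_N),\\
|\hE e^{\ii kyR}|\le|\chi(kyW\one_{[-2N,-g]})|+O(\xi_N)\le|\chi(y(w)w)|+O(\xi_N).
\end{gathered}
\label{eq:three}
\end{equation}
Here $|\chi(y(w)w)|^2=1/2$. Every characteristic function $\varphi$ satisfies $1-|\varphi(ky)|^2\le k^2(1-|\varphi(y)|^2)$, and $k\le2/\kappa$. Taking $(y_1,y_2,y_3)=(y,0,0)$, we obtain
\begin{equation}
T\ge|\chi_0|\big(1-|\hE e^{\ii yR}|^2\big)-O(\xi_N)\ge\kappa^2/12-O(\xi_N).
\label{eq:power}
\end{equation}

Put $\bar\eps=\max(\eps_n,1/\log\log n)$. In these ranges $\kappa\ge\bar\eps/30$ and $N\ge n/\log^{10}n$, and $N$ takes $O(\log(2/\bar\eps))$ values. Hence
$$
\E\max_N\xi_N\le C\log(2/\bar\eps)\big\{\beta(\lceil\log n\rceil)+\log^{-2}n\big\}=o(\bar\eps^{\,2})
$$
in each of the three cases of the theorem. By \eqref{eq:null} and \eqref{eq:power}, with probability tending to one $\theta^*$ wins all comparisons in (A) and (B) with $\eps\ge\eps_n$. This proves \eqref{eq:goal} in case (i).

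\textbf{Step 5: range (C).} We first choose $M$ and $c$ in Lemma \ref{le:det}.

In case (ii), $\eps\ge\eps_n$ implies $N\ge n^{1/(2a'+1)}$. Take $M=2\lceil\frac12(a-a')\log N\rceil$, and a constant $c\le1/16$ so small that $(4\sqrt c)^{M/2}\le N^{-a}$. Since $\log2<1$, we get $\nu_N\le N^{-a'}\le(N/n)^{1/2}$ for large $n$. In case (iii), $N\ge\frac12\log^3n$. Taking $M=2\lceil\log n\rceil$ and $4\sqrt c=e^{-1}$ gives $\nu_N\le3/n$.

In both cases $\beta(N)\le\nu_N\le\rho_N\log^{-5/2}n$, and $N$ takes $O(\log n)$ values. By Markov's inequality we may therefore assume, for all these $N$, that
\begin{equation}
\hE\,b_{t_i-N}(N)+\hE\,b_{t_i-5N}(N)+\hE D_{t_i-4N}\le\rho_N\le\eps/\log^2n.
\label{eq:errors}
\end{equation}
By \eqref{eq:null}, $\theta^*$ then wins whenever it plays the role of $\theta$.

Now let $\theta'=\theta^*$. Take $w$, $v$ and $c'$ as in Lemma \ref{le:jets}, and put $k=\lceil1/\eps\rceil$ and $y=v/(k\eps)\le v$. By \eqref{eq:causal},
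$$
Z_i-R_i=u_i(W^+),\qquad yR_i=yP_i+(v/k)\,u_i(w),
$$
where $P_i=R_i-V_i$ is $\F_{t_i-4N}$-measurable. For $0\le j\le k$ define vectors in $\mathbb C^2$ by
$$
X_{i,j}=e^{\ii(jv/k)u_i(w)}\big(1,\ e^{-\ii v\,u_i(w\one_{I_2})}\big),\qquad
\mathbf c_j=\E X_{i,j},\qquad\mathbf a_j=\E\big(e^{\ii y\,u_i(W^+)}X_{i,j}\big).
$$
By Lemma \ref{le:jets}(a), the first coordinates of $\mathbf c_j$ and $\mathbf a_j$ have modulus at least $1/2$. We compare the direction of $\mathbf a_j$ with those of $\mathbf c_j$ and $\mathbf c_{j-1}$.

First, the coefficients $\beta(k)$ are unchanged by time reversal. Apply Lemma \ref{le:det} to the reversed sequence on $I_3$, conditioning on $\sigma(u_{t_i+s}:s>-N)$. Since $u_i(W^+)$ is measurable for this $\sigma$-field,
\begin{equation}
|\det(\mathbf c_j,\mathbf a_j)|\le\nu_N\le\rho_N.
\label{eq:det1}
\end{equation}

Second, use the definition of $T$ with $y_1=y$, $y_2=jv/(k\eps)$ and $y_3\in\{0,-v/\eps\}$. For $j\ge1$ it gives
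$$
\hE\big(e^{\ii y\,u_i(W^+)}X_{i,j}\big)=\hE e^{\ii yZ_i}\ \hE\big(e^{-\ii yP_i}X_{i,j-1}\big)+O(T+\rho_N).
$$
The left side is $\mathbf a_j+O(\rho_N)$, by \eqref{eq:fact} with $s=-5N$ and by \eqref{eq:errors}. Apply \eqref{eq:azuma} with $s=-4N$ to $F_i=e^{-\ii yP_i}\det(\mathbf c_{j-1},X_{i,j-1})$. Lemma \ref{le:det} on $I_1$ bounds the conditional mean of $F_i$ by $D_{t_i-4N}$. So $|\hE F_i|\le2\rho_N$, and
\begin{equation}
|\det(\mathbf c_{j-1},\mathbf a_j)|\le C(T+\rho_N).
\label{eq:det2}
\end{equation}

Let $r_j$ be the second coordinate of $\mathbf c_j$ divided by the first. By \eqref{eq:det1} and \eqref{eq:det2}, $|r_j-r_{j-1}|\le C(T+\rho_N)$. Summing over $j$,
$$
|r_k|-|r_0|\le C(T+\rho_N)/\eps .
$$
Lemma \ref{le:jets}(b) gives $|r_0|=|\chi(vw\one_{I_2})|\le1-c'/2$. On the other hand, Lemma \ref{le:basic}(b) gives
$$
|\chi(vw)|\le|\chi(vw\one_{I_1})|\,|\chi(vw\one_{I_3})|+o(1)=|\chi(vw\one_{I_1\cup I_3})|+o(1).
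$$
Since $r_k=\chi(vw\one_{I_1\cup I_3})/\chi(vw)$ and $|\chi(vw)|\ge1/2$, we have $|r_k|\ge1-o(1)$. Therefore $T\ge c'\eps/C-\rho_N>\eps/\log n$ for large $n$, uniformly in $\theta$. This proves \eqref{eq:goal} in cases (ii) and (iii).

\textbf{Step 6: the posterior.} On the event \eqref{eq:goal}, $\ell_n(d)\le\eps_n$ when $\langle d\rangle=d^*$. By Assumption 4, the set of such $d$ has prior mass at least $1/(CA_n)$. If $|d-d_0|>3\eps_n$, then $\theta^*$ beats $(\langle d\rangle,q)$ for every $q$, so $\ell_n(d)\ge2\eps_n$. Thus every minimiser of $\ell_n$ lies within $3\eps_n$ of $d_0$, and
$$
\Pi(|d-d_0|>3\eps_n\mid x_1,\dots,x_n)\le CA_ne^{-n\eps_n}\to0.
$$
The constant in case (i) and $a'<a$ in case (ii) were arbitrary, so the theorem follows. \qed

\subsection*{Proof of Theorem \ref{th:lower}}

For $k\ge1$ put $N_k=2^k$, $r_k=e^{-1/N_k}$ and $\eps_k=c_0N_k^{-a}$, where $c_0$ is small enough that $\sum_k\eps_k\le1/16$. For $\omega\in\{0,1\}^{\mathbb N}$ let
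$$
d_\omega=\sum_k\omega_k\eps_k,\qquad\Phi_\omega(z)=\prod_k\{r_k^{-1/2}(1-r_kz)\}^{\omega_k\eps_k}=\sum_{j\ge0}\Phi_{\omega,j}z^j.
$$
Take $u=\Phi_\omega(B)\xi$ with $\xi$ i.i.d.\ standard normal, and $x=(1-B)^{-d_\omega}u$.

\textbf{Step 1.} For $j\ge1$, the $j$th coefficient of $\log\Phi_\omega$ has modulus at most $j^{-1}\sum_k\eps_kr_k^j\le Cj^{-1-a}$. Sequences that are $O((1+j)^{-1-a})$ form a Banach algebra under convolution. So the coefficients of $\Phi_\omega$ and $1/\Phi_\omega$ are $O((1+j)^{-1-a})$, uniformly in $\omega$. The spectral density of $u$ is thus bounded above and away from zero, and Assumption 2 holds. Assumption 3 was checked in Section \ref{sec:ex}.

Given $(\xi_s)_{s\le0}$, the sequence $(u_t)_{t\ge g}$ is a restriction of $\Phi_\omega(B)\{\xi\one_{[1,\infty)}+\Phi_\omega(B)^{-1}\mu\}$, where $\mu_t=\one\{t\ge g\}\sum_{j\ge t}\Phi_{\omega,j}\xi_{t-j}$. A shift changes the law of a standard Gaussian sequence, in total variation, by at most the $\ell^2$ norm of the shift. Hence
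$$
\beta(g)\le C\,\E\|\mu\|_2\le C\Big(\sum_{j\ge g}j\,\Phi_{\omega,j}^2\Big)^{1/2}\le Cg^{-a}.
$$

\textbf{Step 2.} Let $\omega_k=0$, and let $f\asymp|\lambda|^{-2d_\omega}$ be the spectral density of $x$. Changing $\omega_k$ to $1$ multiplies $f$ by
$$
G(\lambda)=\Big(1+\frac{(1-r_k)^2}{r_k|1-e^{\ii\lambda}|^2}\Big)^{\eps_k},\qquad1\le G(\lambda)\le\Big(1+\frac C{N_k^2\lambda^2}\Big)^{\eps_k}.
$$
Compress multiplication by $G-1$ to the polynomials of degree less than $n$ in $L^2(f)$, and call the eigenvalues $\sigma_l\ge0$. The Kullback--Leibler divergence between the two laws of $(x_1,\dots,x_n)$ is
$$
\frac12\sum_l\{\sigma_l-\log(1+\sigma_l)\}\le\frac14\sum_l\sigma_l^2\le\frac14\int_{-\pi}^\pi(G-1)^2\,\mathcal K f .
$$
Here $\mathcal K(\lambda)$ is the sum of the squared moduli of an orthonormal basis. It equals the supremum of $|P(e^{\ii\lambda})|^2/\int|P|^2f$ over these polynomials. Writing $P$ as its convolution with the Dirichlet kernel and applying the Cauchy--Schwarz inequality gives $\mathcal K(\lambda)\le Cn(|\lambda|+1/n)^{2d_\omega}$. For $n\ge N_k$ the divergence is therefore at most
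$$
\frac{Cn\eps_k^2}{N_k}\int_{\mathbb R}\log^2(1+Cy^{-2})\,(1+Cy^{-2})^{1/8}(1+|y|^{-1})^{1/8}\,dy\le\frac{Cn\eps_k^2}{N_k}.
$$

At $n_k=\lceil N_k^{2a+1}\rceil$ this is at most $1/2$ if $c_0$ is small. By Pinsker's inequality, the two laws are then within $1/2$ in total variation. So $P_\omega(|\hat d_{n_k}-d_\omega|\ge\eps_k/2)$ has average at least $1/4$ when the coordinates of $\omega$ are fair coin tosses. By the reverse Fatou lemma, its upper limit in $k$ is at least $1/4$ for some $\omega$. Finally, $\eps_k\ge c_0n_k^{-a/(2a+1)}$. \qed

\subsection*{Proof of Theorem \ref{th:ident}}

\textbf{Step 1.} If $v$ is stationary and ergodic, then up to null sets
\begin{equation}
\begin{aligned}
\sigma(v_s:s\le t)&=\sigma(v_s-v_{s-1}:s\le t),\\
\sigma(v_s:s\ge t)&=\sigma(v_s-v_{s-1}:s\ge t+1).
\end{aligned}
\label{eq:same}
\end{equation}
Indeed, the empirical law of $v_{t-j}-v_t$, $j\ge1$, converges to the marginal law of $v$ shifted by $-v_t$. This determines $v_t$. The same argument works forwards in time.

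\textbf{Step 2.} Suppose that $u_1+\dots+u_l-c_l$ is tight. By stationarity $c_{l+l'}-c_l-c_{l'}$ is bounded, so $c_l-lc$ is bounded for some $c$. A stationary ergodic sequence with tight partial sums is the first difference of a stationary sequence defined on the same dynamical system (Schmidt, 1977, Chapter 11). Thus $u=c+(1-B)v^{(1)}$. By \eqref{eq:same}, $v^{(1)}$ is strongly mixing and generates the filtration $\F_t$.

Repeat this for as long as Assumption 2 fails. After $k$ steps, $u=c+(1-B)^kv^{(k)}$. To see that the process stops, fix $g$ with $\alpha(g)<0.01$, and let $k\ge2g$. By \eqref{eq:same}, the vector $(v^{(k)}_{g-k},\dots,v^{(k)}_0)$ is measurable for both $\F_0$ and $\sigma(u_s:s\ge g)$. No event that it determines has probability in $[0.02,0.98]$. It therefore has an atom of mass above $0.98$.

Using three adjacent translates of this vector, $u$ equals a fixed string on $2k-3g+3$ consecutive sites with probability at least $0.94$. Let $p_0<1$ be the largest atom of $u_0$. Looking at $j$ widely spaced sites bounds this probability by $p_0^j+o(1)$ as $k\to\infty$, for every $j$. So $k$ is bounded, which proves (i).

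\textbf{Step 3.} Suppose that $u'=(1-B)^\delta u$ is strongly mixing. For an integer $l>\delta$ we have $(1-B)^{l-\delta}u'=(1-B)^lu$. By \eqref{eq:same}, $u'$ also generates $\F_t$, and so it is not constant. Let $v$ and $v'$ be obtained from $u$ and $u'$ by (i).

For adapted sequences, write $z\equiv(1-B)^\gamma v$ if $z_t-\sum_{j<l}\pi_j(\gamma)v_{t-j}$ is $\F_{t-l}$-measurable for all $t$ and $l$. On each window $(t-l,t]$ this is a triangular Toeplitz relation, modulo $\F_{t-l}$-measurable terms. Such relations can therefore be composed and inverted. It follows that $v'\equiv(1-B)^\gamma v$ for a non-integer $\gamma$. Exchange $v$ and $v'$ if necessary, so that $\gamma<0$, and then difference $v'$ a suitable number of times. This gives a strongly mixing $z$ that generates $\F_t$, with $z\equiv(1-B)^{-\eps}v$ and $0<\eps<1$. The sequence $v$ is strongly mixing and satisfies Assumption 2.

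\textbf{Step 4.} Fix $g$ and let $N\to\infty$. Use the weights of (A) if $\eps>3/4$, and those of (B) otherwise. Put $Z=\sum_rh_rz_r$ and $R=Z-\sum_{s>-g}W_sv_s$. By Step 3, $Z-\sum_{s>s_0}W_sv_s$ is $\F_{s_0}$-measurable for every $s_0<0$.

Lemmas \ref{le:basic}--\ref{le:weights} apply to $v$. The relations \eqref{eq:three} now hold with $\E$ in place of $\hE$, and with errors $C\alpha_v(g)+o(1)$. Indeed, the covariance inequality for strong mixing replaces \eqref{eq:fact}, and each dropped term has at most $g$ summands with weights tending to zero. As in \eqref{eq:power},
$$
16\,\alpha_z(g)\ge\big|\E e^{\ii y(Z-R)}-\E e^{\ii yZ}\,\E e^{-\ii yR}\big|\ge\kappa^2/12-C\alpha_v(g)-o(1).
$$
Since $\kappa\ge\eps/30$ and $C$ does not depend on $g$, this fails for large $g$. This proves (ii). \qed

\subsection*{Proof of Theorem \ref{th:spec}}

We combine rare components, as in Herrndorf (1983), with a diagonal argument of the kind used by Ornstein and Weiss (1990).

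The target autocovariance $\gamma(h)$ is proportional to $\int_0^1y^{h+d-1}(1-y)^{-2d}\,dy$ for $h\ge0$. It is strictly convex and tends to zero. Hence
$$
\gamma(h)=\sum_{L\ge1}c_L(L-h)_+,\qquad c_L=\gamma(L-1)-2\gamma(L)+\gamma(L+1)>0.
$$
Let $p_L=2^{-L}$. Let $J^{(L)}$ be a stationary chain on $\{0,1\}$ that, at each step, is redrawn from the Bernoulli$(p_L)$ law with probability $r_L>0$ and is otherwise unchanged. Let $\xi^{(L)}$ be i.i.d.\ symmetric signs, with all these sequences independent. Put
$$
x_t^{(L)}=(c_L/p_L)^{1/2}\sum_{j=0}^{L-1}J^{(L)}_{t-j}\,\xi^{(L)}_{t-j},\qquad x=\sum_{L\ge1}x^{(L)}.
$$
Whatever the $r_L$, the $L$th component has autocovariance $c_L(L-h)_+$, so $x$ has autocovariance $\gamma$. Each component is a function of the irreducible aperiodic finite Markov chain $(J^{(L)}_{t-j}\xi^{(L)}_{t-j})_{0\le j<L}$. Each finite sum of components is therefore absolutely regular, and its spectral density is a positive trigonometric polynomial.

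Set $r_1=1$ and $n_0=0$. Given $r_1,\dots,r_L$, choose $n_L>n_{L-1}$ such that $\E\varphi_{n_L}\le1/L$ for $x^{(1)}+\dots+x^{(L)}$. Then set $r_{L+1}=1/(n_L+L+1)$. On any window of length at most $1/r_l$, the chain $J^{(l)}$ vanishes identically with probability at least $1-2p_l$. For the full series, therefore,
$$
\E\varphi_{n_L}\le1/L+2\sum_{l>L}p_l\to0.
$$

It remains to check that $x$ is absolutely regular. The $L$th finite chain is in its zero state with probability at least $1-2p_L$. Its mixing coefficient thus satisfies $\beta_L(k)\le4p_L$, and $\beta_L(k)\to0$ as $k\to\infty$. By independence and dominated convergence, $\beta(k)\le\sum_L\beta_L(k)\to0$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bai, S. and Taqqu, M. S. (2016). Short-range dependent processes subordinated to the Gaussian may not be strong mixing. \emph{Statist. Probab. Lett.} 110.

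Baraud, Y. (2024). From robust tests to Bayes-like posterior distributions. \emph{Probab. Theory Related Fields} 188.

Beran, J. (1994). \emph{Statistics for Long-Memory Processes}. Chapman and Hall.

Berenguer-Rico, V. and Gonzalo, J. (2014). Summability of stochastic processes: a generalization of integration for non-linear processes. \emph{J. Econometrics} 178.

Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2.

Dalla, V., Giraitis, L. and Hidalgo, J. (2006). Consistent estimation of the memory parameter for nonlinear time series. \emph{J. Time Ser. Anal.} 27.

Davidson, J. (2009). When is a time series I(0)? In \emph{The Methodology and Practice of Econometrics}. Oxford University Press.

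Diebold, F. X. and Inoue, A. (2001). Long memory and regime switching. \emph{J. Econometrics} 105.

Fa\"y, G. (2010). Moment bounds for non-linear functionals of the periodogram. \emph{Stochastic Process. Appl.} 120.

Geweke, J. and Porter-Hudak, S. (1983). The estimation and application of long memory time series models. \emph{J. Time Ser. Anal.} 4.

Ginibre, J. (1970). General formulation of Griffiths' inequalities. \emph{Comm. Math. Phys.} 16.

Giraitis, L., Robinson, P. M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. \emph{J. Time Ser. Anal.} 18.

Grazian, C. (2024). Bayesian consistency for long memory processes: a semiparametric perspective. arXiv:2406.12780.

Heinrich, L. (1982). A method for the derivation of limit theorems for sums of $m$-dependent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 60.

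Helson, H. and Sarason, D. (1967). Past and future. \emph{Math. Scand.} 21.

Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. \emph{Ann. Probab.} 11.

Holan, S., McElroy, T. and Chakraborty, S. (2009). A Bayesian approach to estimating the long memory parameter. \emph{Bayesian Anal.} 4.

Hong, Y. (1999). Hypothesis testing in time series via the empirical characteristic function: a generalized spectral density approach. \emph{J. Amer. Statist. Assoc.} 94.

Hualde, J. and Nielsen, M. \O. (2022). Fractional integration and cointegration. arXiv:2211.10235.

Kokoszka, P. S. and Taqqu, M. S. (1996). Parameter estimation for infinite variance fractional ARIMA. \emph{Ann. Statist.} 24.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1.

Liseo, B., Marinucci, D. and Petrella, L. (2001). Bayesian semiparametric inference on long-range dependence. \emph{Biometrika} 88.

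M\"uller, U. K. (2008). The impossibility of consistent discrimination between I(0) and I(1) processes. \emph{Econometric Theory} 24.

Ornstein, D. S. and Weiss, B. (1990). How sampling reveals a process. \emph{Ann. Probab.} 18.

P\"otscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica} 70.

Robinson, P. M. (1995a). Log-periodogram regression of time series with long range dependence. \emph{Ann. Statist.} 23.

Robinson, P. M. (1995b). Gaussian semiparametric estimation of long range dependence. \emph{Ann. Statist.} 23.

Rousseau, J., Chopin, N. and Liseo, B. (2012). Bayesian nonparametric estimation of the spectral density of a long or intermediate memory Gaussian process. \emph{Ann. Statist.} 40.

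Schmidt, K. (1977). \emph{Cocycles on Ergodic Transformation Groups}. Macmillan, Delhi.

Shao, X. and Wu, W. B. (2007). Local Whittle estimation of fractional integration for nonlinear processes. \emph{Econometric Theory} 23.

Tang, Y., Kirch, C., Lee, J. E. and Meyer, R. (2023). Posterior consistency for the spectral density of non-Gaussian stationary time series. \emph{Scand. J. Stat.} 50.

Velasco, C. (2000). Non-Gaussian log-periodogram regression. \emph{Econometric Theory} 16.

Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions I. \emph{Theory Probab. Appl.} 4.

\endgroup
\end{document}
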